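# Tractable Priority Orders for Normal Unary Default Theories

Claude

*Autonomous unpublished manuscript*

## Abstract

Testing whether a literal follows cautiously from normal unary defaults and a set of literals takes polynomial time when the defaults are unordered, and also when they are totally ordered. With partially ordered priorities it is co-NP-hard. We determine which priority orders cause this. For every class of finite orders that is closed under induced suborders, we show that the problem is either polynomial or co-NP-complete, and we give the boundary explicitly in three logics: that of Baader and Hollunder, that of Brewka, and Rintanen's lexicographic logic. Unless P = NP, the three boundaries are different. One priority pair makes the first logic intractable. In Brewka's logic one default may override any number of others, and in the lexicographic logic one default may be overridden by any number of others, but in both logics two priority pairs suffice for intractability. We also classify the tractable orders for the other syntactic classes in Rintanen's complexity analysis.

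## 1. Introduction

A normal unary default says that individuals with one property usually have, or usually lack, another. Sets of such defaults represent inheritance networks in default logic (Reiter, 1980). Kautz and Selman (1991) showed that, when the facts are literals, membership of a literal in all extensions of such a theory can be tested in polynomial time.

Conflicts between defaults are commonly settled by priorities. Rintanen (1998a) analyzed three ways of doing this: the logic of Baader and Hollunder (1995), the logic of Brewka (1994), and a lexicographic logic (Rintanen, 1998b). His analysis covers 42 syntactic classes of theories, and with arbitrary priorities it finds the same tractable classes in all three logics. Normal unary theories with literal facts have a special place in it. They form the only class that is tractable without priorities and intractable with them. Yet they become tractable again when the priorities are total.

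A knowledge base is rarely at either extreme. Its author may add a few priorities to settle particular conflicts, rank the important rules and leave the others unranked, or rank all rules with some ties. We therefore ask which orders between the empty and the total ones keep reasoning tractable. We answer this for every *hereditary* class of orders, that is, every class that is preserved when defaults are deleted.

Say that a default *overrides* those of lower priority, and that a class of orders is *almost total* if each member becomes total when a bounded number of elements is removed. For normal unary theories with literal facts and queries, the tractable classes are the following.

- In the logic of Baader and Hollunder, the nonempty priority relations must be almost total.
- Brewka's logic admits two more kinds of orders: those with only one overriding default, and those in which every overriding default overrides all but a bounded number of defaults.
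- In the lexicographic logic only an upper part of the order, which we call its head, has to be almost total. The head ends where at most one overridden default is left.

Every other hereditary class gives a co-NP-complete problem. Table 1 lists some consequences. Its first row was known.

| priorities | Baader–Hollunder | Brewka | lexicographic |
|---|---|---|---|
| empty, or total | P | P | P |
| almost total | P | P | P |
| at most one priority pair | co-NP-c. | P | P |
| at most two priority pairs | co-NP-c. | co-NP-c. | co-NP-c. |
| at most one overriding default | co-NP-c. | P | co-NP-c. |
| at most one overridden default | co-NP-c. | co-NP-c. | P |
| at most $k$ ranked defaults above unranked ones, $k\ge1$ fixed | co-NP-c. | P | P |
| any number of ranked defaults above unranked ones | co-NP-c. | co-NP-c. | P |
| a ranking with at most two defaults on each level | co-NP-c. | co-NP-c. | co-NP-c. |

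Table 1: Cautious reasoning for normal unary theories with literal facts and queries

Sections 2 and 3 prepare the tools. Sections 4 and 5 prove the three classifications, and Section 6 treats the other 41 syntactic classes.

## 2. Preliminaries on Partial Orders

All orders are finite strict partial orders. An element of higher priority is *above* one of lower priority, and the two form a *priority pair*. Linear extensions list higher elements first. An element is *overriding* if it is above some element, and *overridden* if it is below some element.

The *width* of an order is the largest size of an antichain. By Dilworth's theorem, an order of width $w$ whose chains have at most $h$ elements has at most $wh$ elements. A class of orders is *hereditary* if it is closed under isomorphism and induced suborders.

**Definition 2.1** *The* slack *of an order is the number of elements outside a longest chain. Its* gap *is the least $k$ such that every overriding element is above all but at most $k$ elements. Its* head *is the suborder of those $\delta$ for which the elements not above $\delta$, including $\delta$, induce an order with at least two overridden elements.*

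All three can be computed in polynomial time. The head is closed upwards. An order with $n$ elements and slack $k$ has at most $n^k$ linear extensions, since the positions of the $k$ exceptional elements determine the rest.

**Example 2.1** Place a chain of $k\ge1$ elements above an antichain of $n\ge2$ elements. The slack is $n-1$, the gap is $k$, and the head is the chain. □

Six families of orders account for all hardness results of Sections 4 and 5.

**Definition 2.2** *The families $\mathcal F_1,\dots,\mathcal F_6$ consist of the following orders.*

1. *Two chains $a_1,\dots,a_n$ and $b_1,\dots,b_n$, listed from the top. Each of the relations "$a_i$ is above $b_j$" and "$b_i$ is above $a_j$" holds either for all $i<j$ or for none. There are no other priority pairs between the chains.*
2. *An antichain with one further element below all its members.*
3. *A chain of $n$ elements above an antichain of $n$ elements.*
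4. *The orders with exactly one overriding element.*
5. *The orders with an element that is overriding and not overridden, and whose removal leaves exactly one priority pair.*
6. *The orders with exactly two overridden elements.*

*A class* meets *$\mathcal F_i$ if it contains arbitrarily large members of $\mathcal F_i$.*

The next lemma lets us give reductions without assuming that the class is decidable.

**Lemma 2.3** *Let a hereditary class $\mathcal K$ meet $\mathcal F_i$. For $n\ge4$ one can construct, in time polynomial in $n$, a member of $\mathcal K\cap\mathcal F_i$ that has $2n$ elements if $i\in\{1,3\}$ and $n$ elements otherwise.*

*Proof:* For $i=2,3$ this follows from heredity. For $i=1$, one of the four kinds of orders occurs in arbitrarily large sizes, and hence for every $n$.

For $i=4,5,6$, choose in each member a set $Y$ of at most four elements:

- for $i=4$, the overriding element and an element below it;
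- for $i=5$, the distinguished element, an element below it, and the remaining priority pair;
- for $i=6$, the overridden elements and a non-overridden element above each.

The elements outside $Y$ form an antichain, and every suborder containing $Y$ is in $\mathcal F_i$. There are finitely many possibilities for the order on $Y$ and for the relation of another element to $Y$. So one fixed order on $Y$ occurs with arbitrarily many elements that are related to $Y$ in one fixed way. By heredity it occurs with any number of them. □

**Lemma 2.4** *If a hereditary class $\mathcal K$ does not meet $\mathcal F_1$, then for every $w$ its members of width at most $w$ have bounded slack.*

*Proof:* In an order of slack $s$, take a maximal list of disjoint incomparable pairs $(a_i,b_i)$. The remaining elements form a chain, so there are at least $s/2$ pairs. Color $i<j$ by the order induced on $(a_i,b_i,a_j,b_j)$. If $s$ is unbounded, Ramsey's theorem gives arbitrarily long sublists of one color. In such a list of more than $w$ pairs, the $a_i$ form a chain and so do the $b_i$. Reversing the list if necessary, assume that $a_i$ is above $a_j$ for $i<j$.

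Suppose that $b_i$ is above $b_j$ for $i<j$. Then $b_j$ is not above $a_i$, and $a_j$ is not above $b_i$, since $a_i$ and $b_i$ are incomparable. The list induces a member of $\mathcal F_1$.

Suppose instead that $b_j$ is above $b_i$ for $i<j$. A comparison between $a_i$ and $b_j$, or between $b_i$ and $a_j$, would by transitivity make $a_i,b_i$ or $a_j,b_j$ comparable. So the chains are unrelated, and again they form a member of $\mathcal F_1$. □

## 3. Preliminaries on Default Logic

We consider finite propositional default theories $\langle D,W\rangle$ and their extensions in the sense of Reiter (1980). We assume that $W$ is consistent, as the other case is trivial. A theory is *restricted* if its prerequisites, justifications and conclusions are conjunctions of literals, and $W$ is a set of Horn clauses or a set of 2-literal clauses. The classical tests needed below take polynomial time for restricted theories.

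A default $\alpha{:}\beta/\gamma$ is *active* in $X$ if $X\models\alpha$, $X\not\models\neg\beta$ and $X\not\models\gamma$. To *fire* it is to add $\gamma$ to $X$. It is *applied* in an extension $E$ if $\alpha\in E$ and $\neg\beta\notin E$. The set of applied defaults is $G(E)$. A set of defaults is *feasible* if it is contained in $G(E)$ for some extension $E$.

**Definition 3.1 (Baader & Hollunder, 1995; Brewka, 1994; Rintanen, 1998b)** *Let $\mathcal P$ be an order on $D$.*

- *$E$ is* preferred$^{BH}$ *if $E=\bigcup_i Cn(E_i)$, where $E_0=W$ and $E_{i+1}$ adds to $E_i$ the conclusion of every $\alpha{:}\beta/\gamma\in D$ such that $E_i\models\alpha$, $E\not\models\neg\beta$, and no default above it is active in $E_i$.*
- *For a normal theory, the* run *of a total order $\mathcal T$ starts from $W$ and fires the $\mathcal T$-first active default until none is active. $E$ is* preferred$^{B}$ *if it is the logical closure of the result of the run of some linear extension of $\mathcal P$.*
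- *An extension $E$ is* preferred$^{L}$ *if some linear extension $\mathcal T$ of $\mathcal P$ has the following property: for every extension $E'$, each member of $G(E')\setminus G(E)$ is preceded by a member of $G(E)\setminus G(E')$. We say that $\mathcal T$* selects *$E$.*

Preferred extensions of all three kinds are extensions. The last definition can be restated as follows.

> (L) $\mathcal T$ selects $E$ if and only if each $\delta\notin G(E)$, together with the members of $G(E)$ that precede it, forms an infeasible set.

A *part* of an extension $E$ consists of $W$ and the conclusions of some members of $G(E)$. No default is active in $E$. By the minimality in Reiter's definition, some member of $G(E)$ is active in every part whose closure is not $E$.

**Lemma 3.2** *Call a linear extension $\mathcal T$ of $\mathcal P$ a* guide *for an extension $E$ if, in every part of $E$, the $\mathcal T$-first active default (if there is one) belongs to $G(E)$. An extension with a guide is preferred$^{BH}$, and it is preferred$^B$ if the theory is normal.*

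*Proof:* The sets $E_i$, and the sets in the run of $\mathcal T$, are parts of $E$. Nothing above the $\mathcal T$-first active default is active, so both constructions fire that default. Hence neither stops before reaching $E$. □

Listing $G(E)$ first gives a guide that also satisfies (L). So without priorities every extension is preferred.

### 3.1 Networks

A *network* is a theory in which $W$ is a set of literals and every default is normal unary, that is, of the form $p{:}l/l$ for a variable $p$ and a literal $l$. We call such a default a *link* and write it as $p\Rightarrow l$. We abbreviate $p\Rightarrow q$ by $p\to q$, and $p\Rightarrow\neg q$ by $p\nrightarrow q$. Cycles are allowed. An empty prerequisite can be replaced by a new variable in $W$. The complement of $l$ is $\bar l$.

**Definition 3.3** *For a class $\mathcal K$ of orders and $X\in\{BH,B,L\}$, the problem $\mathrm{NU}^X(\mathcal K)$ is the following. Given a network, priorities promised to be in $\mathcal K$, and a literal, decide whether the literal belongs to all preferred$^X$ extensions.*

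We identify an extension of a network with its set of literals. Its parts are then the sets $X$ with $W\subseteq X\subseteq E$. A variable $v$ is *decided* in $X$ if $v\in X$ or $\neg v\in X$. A link is active if its prerequisite is present and the variable of its conclusion is undecided. It is applied if its prerequisite and conclusion are both present.

A *path* is a sequence of links in which each conclusion is the prerequisite of the next link. The empty path leads from any literal to itself. A path *lies in* $X$ if all its literals do. A consistent set $X\supseteq W$ of literals is *grounded* if each member is reached from $W$ by a path in $X$. The extensions are the grounded sets in which no link is active. Every grounded set is contained in an extension, and no extension properly contains another.

**Lemma 3.4** *The problems $\mathrm{NU}^X(\mathcal K)$ are in co-NP.*

*Proof:* Feasibility of a set $A$ of links can be tested in polynomial time (Rintanen, 1998a, proof of Theorem 5.22). Indeed, let $Y$ consist of $W$ and the conclusions of $A$. Then $A$ is feasible exactly when $Y$ is consistent and each prerequisite of $A$ is reached from $W$ by a path avoiding the variables negated in $Y$. Now guess an extension that omits the query, and a linear extension of the priorities. Check Definition 3.1, using (L) in the third case. □

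Our algorithms describe the preferred extensions by conditions on the set $S$ of variables that an extension contains positively. Let $\mathrm{dec}(S)$ consist of the variables that occur in $W$ or in the conclusion of a link with prerequisite in $S$. These are the variables decided in the extension, so $S$ determines the extension.

A *monotone test* is a polynomial time predicate $F(S)$ that stays true when $S$ grows. A *basic condition* is a conjunction of clauses of the forms "$F(S)$" and "$v\in S$ implies $F(S)$", where the $F$ are monotone tests. A property of extensions is *searchable* if it is a disjunction of basic conditions. All these lists must be constructible in polynomial time.

**Lemma 3.5** *The existence of an extension with a given searchable property can be decided in polynomial time.*

*Proof:* A set $S$ is the positive part of an extension if and only if it contains the positive literals of $W$ and every $v\in S$ satisfies three requirements:

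- $\neg v\notin W$;
- some path from $W$ to $v$ has all its prerequisites in $S$;
- for each link $v\to q$, we have $q\in S$, or $\neg q\in W$, or there is a link $u\nrightarrow q$ with $u\in S$.

This is itself a basic condition. So it suffices to decide whether a basic condition has a solution.

Start with the set of all variables. While some clause "$v\in S$ implies $F(S)$" is false, delete $v$. By monotonicity every solution remains a subset of $S$. The final set satisfies all implications. A solution therefore exists exactly when this set satisfies the other clauses too. □

The statement $v\notin E$ is basic, because a constantly false test is monotone. Hence "$v$ is undecided", "$l\in E$" and "$\delta$ is applied" are basic. The statements "$l\notin E$" and "$\delta$ is not applied" are searchable. A conjunction of two searchable properties is searchable. Consequently, **cautious reasoning is polynomial whenever being preferred is a searchable property.**

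## 4. The Logics of Brewka and of Baader and Hollunder

### 4.1 Summary

**Theorem 4.1** *Let $\mathcal K$ be hereditary. If there is a $k$ such that every member of $\mathcal K$ has slack at most $k$ or has no priority pair, then $\mathrm{NU}^{BH}(\mathcal K)$ is in P. Otherwise it is co-NP-complete.*

**Theorem 4.2** *Let $\mathcal K$ be hereditary. If there is a $k$ such that every member of $\mathcal K$ has slack at most $k$, or gap at most $k$, or at most one overriding element, then $\mathrm{NU}^{B}(\mathcal K)$ is in P. Otherwise it is co-NP-complete.*

We give the algorithms first and the reductions next. Section 4.4 shows that no class is left over.

### 4.2 Tractable Classes

**Theorem 4.3** *For fixed $k$, restricted theories, and priorities of slack at most $k$, membership of a literal in all preferred$^{BH}$ extensions can be tested in polynomial time. For normal restricted theories the same holds for preferred$^B$ extensions.*

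*Proof:* In Brewka's logic, compute the runs of the at most $|D|^k$ linear extensions.

For the other logic, let $K$ be the set of defaults outside a longest chain. Consider a preferred extension $E$, and let $J$ consist of the members of $K$ whose justifications are consistent with $E$. Call a default *ready* at stage $i$ if it is active in $E_i$ and nothing above it is active. Up to logical equivalence, $E_{i+1}$ arises by firing the ready defaults whose justifications are consistent with $E$.

The set $J$ determines which members of $K$ fire, and at most one member of the chain is ready. If no member of $J$ is ready, a ready member of the chain must fire. Otherwise the sequence would stop with a default active in $E$. So the only choice is whether the chain member fires at a stage at which a member of $J$ fires. There are at most $|J|$ such stages. This gives at most $\sum_{J\subseteq K}2^{|J|}\le3^k$ candidates for $E$. Generate them, and check each against Definition 3.1. □

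**Theorem 4.4** *For orders with at most one overriding element, $\mathrm{NU}^B$ is in P.*

*Proof:* Without priorities Lemma 3.5 applies directly. Otherwise let $\delta=(a\Rightarrow l)$ be the overriding link. We claim that an extension $E$ is preferred$^B$ if and only if one of the following holds.

1. $a\notin E$ or $l\in E$.
2. $a,\bar l\in E$, and some path in $E$ from $W\cup\{a\}$ to $\bar l$ uses no link below $\delta$.
3. $a,\bar l\in E$ and $a\notin W$, and some path in $E$ from $W$ to $\bar l$ does not use $a$ as a prerequisite.

Given $\bar l\in E$, each path requirement asks for a path with all prerequisites in $S$, which is a monotone test. So the claim makes preferredness searchable.

Suppose that a run produces $E$ and that 1 fails. Then $a,\bar l\in E$. Take the path of fired links that leads from $W$ to $\bar l$. If $a\notin W$ and $a$ is not a prerequisite on it, then 3 holds. Otherwise consider the whole path if $a\in W$, and its segment starting at $a$ if not. The link $\delta$ was active whenever one of these links fired. None of them is therefore below $\delta$, and 2 holds.

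Conversely, define $\mathcal T$ as follows. It begins with $\delta$ in case 1, with the path followed by $\delta$ in case 2, and with $\delta$ followed by the path in case 3. The rest of $G(E)$ comes next, and the other links come last. This is a linear extension. In a proper part of $E$, its first active link is $\delta$ or a member of $G(E)$. So the run produces $E$ unless it fires $\delta$ although $\delta\notin G(E)$.

In case 1, $\delta$ is applied or is never active. In case 2, a part in which $\delta$ is active contains the start of the path and lacks its end. Some link of the path is then active and precedes $\delta$. In case 3, only links of the path fire until $\bar l$ is derived, and $a$ is not derived earlier. So $\delta$ is never active. □

**Theorem 4.5** *For fixed $k$ and orders of gap at most $k$, $\mathrm{NU}^B$ is in P.*

*Proof:* Cut a linear extension after its last overriding link. No link of this initial segment is below that link, so the segment has at most $k$ links. We can thus enumerate the possible segments $Q$. Fix one. The other links, which we call *ordinary*, may follow $Q$ in any order.

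Call a maximal sequence of firings from $W$ *eager* if it fires the first active link of $Q$ whenever there is one. The eager sequences are exactly the runs of the orders that begin with $Q$. To obtain an order from an eager sequence, list the ordinary links by the time at which they fire, and put those that never fire last.

Let $Z$ be the set of at most $2k$ variables in $Q$. Which links of $Q$ are active depends only on the literals over $Z$. Consider a sequence $l_1,\dots,l_t$ of literals over distinct variables of $Z$ that are undecided in $W$, and put $X_i=W\cup\{l_1,\dots,l_i\}$. Call $i$ *forced* if some link of $Q$ is active in $X_{i-1}$. Call the sequence *legal* if no link of $Q$ is active in $X_t$ and, for each forced $i$, the first link of $Q$ active in $X_{i-1}$ concludes $l_i$.

The literals over $Z$ derived by an eager sequence form a legal sequence. We claim that an extension $E$ is produced by an eager sequence deriving a given legal sequence if and only if

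1. $E$ and $X_t$ contain the same literals over $Z$, and
2. for each $i$ that is not forced, $E$ contains a path of ordinary links from $X_{i-1}$ to $l_i$ in which only the last conclusion is over $Z$.

Condition 1 is clearly necessary. For 2, follow the fired links backwards from $l_i$ until a prerequisite in $W$ or $Z$ is reached. The link that derived $l_i$ is ordinary because $i$ is not forced. The others are ordinary because their conclusions are outside $Z$.

For sufficiency, treat $i=1,\dots,t$ in turn. If $i$ is forced, fire the first active link of $Q$. Otherwise fire those links of the path whose conclusions are still missing. No link of $Q$ is active before $l_i$ is derived. Finally, fire members of $G(E)$ until $E$ is reached. By 1 this adds no literal over $Z$, so $Q$ stays inactive. The sequence is eager.

Conditions 1 and 2 are basic, and the number of legal sequences is bounded in terms of $k$. Hence preferredness is searchable. □

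### 4.3 Intractable Classes

In the reductions, $C$ is a set of clauses over $x_1,\dots,x_n$, where $n\ge1$. The letter $x$ ranges over these variables and $\lambda$ over their literals. With each $x$ we associate a new variable $x'$, and we put $[x]=x$ and $[\neg x]=x'$. The orders are supplied by Lemma 2.3. Links whose positions in the order are not specified are placed arbitrarily.

The first construction adapts the network of Rintanen (1998a, Theorem 4.15).

**Theorem 4.6** *If a hereditary class $\mathcal K$ meets $\mathcal F_1$ or $\mathcal F_2$, then $\mathrm{NU}^{BH}(\mathcal K)$ and $\mathrm{NU}^B(\mathcal K)$ are co-NP-hard. If it meets $\mathcal F_3$, then $\mathrm{NU}^B(\mathcal K)$ is co-NP-hard.*

*Proof:* Let $W=\{r\}$. The links come in six groups:

1. $r\to x$ and $r\nrightarrow x$;
2. $x\nrightarrow x'$;
3. $z\to x'$;
4. $x'\nrightarrow x$, and $[\lambda]\nrightarrow g_c$ for $\lambda\in c\in C$;
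5. $z\to g_c$ and $g_c\to f$ for $c\in C$;
6. $r\to z$.

We choose the priorities so that $C$ is satisfiable if and only if some preferred extension omits $f$.

Every extension contains $z$ and so decides each $g_c$. If it omits $f$, it contains each $\neg g_c$, and hence some $[\lambda]$ with $\lambda\in c$ for each clause $c$. If moreover it contains no pair $x,x'$, then $C$ is satisfiable.

A model $M$ of $C$ gives the extension
$$E_M=\{r,z\}\cup\{[\lambda]\mid M\models\lambda\}\cup\{\neg[\lambda]\mid M\not\models\lambda\}\cup\{\neg g_c\mid c\in C\}.$$
Let $\mathcal T_M$ list the groups in order. Group 1 is listed by increasing index of the variable, with the link applied in $E_M$ first in each pair. The order within the other groups is fixed.

This order is a guide for $E_M$. The only unapplied links with prerequisites in $E_M$ are the second links of the pairs, the links $z\to x'$ with $x$ true, and the links $z\to g_c$. Consider any part of $E_M$.

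- If the second link of a pair is active, so is the first.
- If groups 1 and 2 are inactive, then $\neg x'$ is present for every true $x$.
- If $z$ is present and groups 1–4 are inactive, then every $\neg g_c$ is present.

So an unapplied link is never the first active one. It remains to choose priorities that admit a guide for $E_M$ and exclude the pairs $x,x'$.

For $\mathcal F_1$, put $r\nrightarrow x_i$ at $b_i$ and $r\to x_i$ at $a_i$. Put groups 2–6 at $a_{n+1},a_{n+2},\dots$, and delete the unused elements. For $\mathcal F_2$, put $r\to z$ at the bottom. In both cases $\mathcal T_M$ is a linear extension, so $E_M$ is preferred by Lemma 3.2. Also, $r\to z$ is below all links $r\to x$ and $x\nrightarrow x'$. In either logic, these are inactive when $r\to z$ fires. At that moment every $x$ is decided, and $x'$ is decided if $x$ is true. It is decided negatively, because $z$ is not yet present. Thus no preferred extension contains both $x$ and $x'$.

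For $\mathcal F_3$, put the links $x\nrightarrow x'$ and $x'\nrightarrow x$ in the chain and the others in the antichain, and delete the unused elements. Once a run has derived one of $x,x'$, the link negating the other takes precedence over the only link deriving it. So no run derives both. Every chain link whose prerequisite is in $E_M$ is applied in $E_M$. Moving the chain to the front of $\mathcal T_M$ therefore gives a guide for $E_M$. □

The second construction encodes satisfiability by the absence of certain short paths. We use it again in Section 5.

Take variables $r,z,a$, and variables $u_\lambda,v_\lambda$ for each literal $\lambda$. Let $\mathcal J$ consist of the sets $\{u_x,u_{\neg x}\}$ for all $x$ and the sets $\{v_\lambda\mid\lambda\in c\}$ for all $c\in C$. Take a variable $g_J$ for each $J\in\mathcal J$. Let $N(C)$ consist of the links
$$r\to u_\lambda,\quad r\nrightarrow u_\lambda,\quad z\to v_\lambda,\quad z\nrightarrow v_\lambda,\quad u_\lambda\to v_{\bar\lambda},\quad v_\lambda\to a,$$
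$$r\to g_J,\quad g_J\to a,\quad y\nrightarrow g_J\ \ (y\in J).$$
A *leak* is a path $r\to g_J\to a$ or $r\to u_\lambda\to v_{\bar\lambda}\to a$.

**Lemma 4.7** *(a) Consider a network that contains $N(C)$, has $r\in W$, and has no further facts or links that conclude a literal over $a$, $u_\lambda$, $v_\lambda$ or $g_J$. If one of its extensions contains no leak, then $C$ is satisfiable.*

*(b) For a model $M$ of $C$, let*
$$H_M=\{r,z,a\}\cup\{u_\lambda,v_\lambda\mid M\models\lambda\}\cup\{\neg u_\lambda,\neg v_\lambda\mid M\not\models\lambda\}\cup\{\neg g_J\mid J\in\mathcal J\}.$$
*No link of $N(C)$ is active in $H_M$. Paths of $N(C)$ in $H_M$ reach all of $H_M$ from $\{r,z\}$, and from $r$ they reach no variables other than $r$ and the $u_\lambda$.*

*Proof:* (a) No link negates $a$, so $a$ is present if some $g_J$ or $v_\lambda$ is. An extension without a leak therefore contains no $g_J$, and no pair $u_\lambda,v_{\bar\lambda}$. It decides each $g_J$, so it contains $\neg g_J$ and hence a member of each $J$. Since it contains $u_x$ or $u_{\neg x}$, it does not contain both $v_x$ and $v_{\neg x}$. The literals $\lambda$ for which it contains $v_\lambda$ are thus consistent, and they satisfy every clause.

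(b) All variables of $N(C)$ are decided in $H_M$, and $H_M$ contains a member of each $J$. It contains no $g_J$ and no pair $u_\lambda,v_{\bar\lambda}$. The claims follow by inspection of the links. □

**Theorem 4.8** *If a hereditary class $\mathcal K$ meets $\mathcal F_4$, then $\mathrm{NU}^{BH}(\mathcal K)$ is co-NP-hard. In particular, one priority pair suffices for hardness.*

*Proof:* Let $W=\{r\}$. Add to $N(C)$ a path $r\to w_1\to w_2\to w_3$ and the links
$$\epsilon=(w_3\to z),\qquad \delta=(a\nrightarrow z).$$
Make $\delta$ the overriding element and put $\epsilon$ below it. Every extension decides $z$, so it omits the query $\neg z$ exactly when it contains $z$.

Let $E$ be preferred, with $z\in E_{i+1}\setminus E_i$. Then $w_3\in E_i$, so $i\ge3$. Also $\delta$ is inactive in $E_i$, so $a\notin E_i$. Hence $\delta$ is inactive in $E_0,\dots,E_i$, and no link is held back at these stages. A leak in $E$ has at most three links and would give $a\in E_3\subseteq E_i$. So $E$ has no leak, and $C$ is satisfiable.

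Conversely, let $M$ be a model of $C$. Then $E=H_M\cup\{w_1,w_2,w_3\}$ is an extension. Its sets $E_i$ are grounded subsets of $E$. By Lemma 4.7(b), each of them contains $z$ if it contains $a$. Thus $\delta$ is never active, no link is held back, and $\bigcup_iE_i=E$. □

In Brewka's logic the length of a derivation does not determine when it is completed. However, one linear extension governs the whole run, and this can force two derivations to be disjoint. We use the theorem of Fortune, Hopcroft and Wyllie (1980) that the following problem is NP-complete: given a directed graph with distinct vertices $s_1,t_1,s_2,t_2$, decide whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$.

**Theorem 4.9** *If a hereditary class $\mathcal K$ meets $\mathcal F_5$, then $\mathrm{NU}^{B}(\mathcal K)$ is co-NP-hard. In particular, two priority pairs suffice for hardness.*

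*Proof:* Let $W=\{s_1\}$, and take a link $u\to v$ for each edge of the graph. With new variables $a,b,g,h,f$, add
$$\epsilon=(t_1\to a),\qquad \epsilon'=(a\to b),\qquad b\to s_2,\qquad \delta=(a\nrightarrow t_2),$$
$$s_1\to g,\quad b\nrightarrow g,\quad g\to f,\qquad s_1\to h,\quad t_2\nrightarrow h,\quad h\to f.$$
One more link $\delta'$ occupies the distinguished element of the order. The remaining priority pair is occupied by $\delta$ above $\epsilon$.

- If the distinguished element is above $\epsilon$, let $\delta'=(t_2\nrightarrow a)$.
- Otherwise it is above some element other than $\delta$ and $\epsilon$. Put $\epsilon'$ there and let $\delta'=(t_2\nrightarrow b)$.

We claim that the disjoint paths exist if and only if some preferred extension omits $f$.

Let $\pi_1$ and $\pi_2$ be disjoint simple paths. List the links as
$$\delta',\ \ \epsilon',\ \ b\to s_2,\ \ \pi_2,\ \ \delta,\ \ \pi_1,\ \ \epsilon,\ \ b\nrightarrow g,\ \ t_2\nrightarrow h,$$
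followed by the rest. This is a linear extension. No link listed before $\pi_1$ has its prerequisite on $\pi_1$, so the run first traverses $\pi_1$. It then derives $a,b,s_2$ and traverses $\pi_2$. Now $\delta$ and $\delta'$ are inactive, and the run derives $\neg g$ and $\neg h$. It never derives $f$.

Conversely, suppose that the run of a linear extension $\mathcal T$ does not derive $f$. It derives $\neg g$ and $\neg h$, and hence $b$ and $t_2$. So it fires $\epsilon$ and later $\epsilon'$. The link $\delta'$ is inactive when $\epsilon$ fires in the first case above, and when $\epsilon'$ fires in the second. In both cases $t_2$ is derived after $a$.

Let $X$ be the set reached just before $\epsilon$ fires. It contains a path of the graph from $s_1$ to $t_1$. After $\epsilon$ fires, $\delta$ is active until $t_2$ is derived. Every link fired in this period precedes $\delta$ in $\mathcal T$, and therefore precedes $\epsilon$. Such a link was not active in $X$, although the variable of its conclusion was undecided there. So its prerequisite is not in $X$.

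Following the fired links backwards from $t_2$, we therefore stay outside $X$ until we reach $a$. The resulting path begins with $a\to b\to s_2$. Its remainder is a path of the graph from $s_2$ to $t_2$ that is disjoint from $X$. □

### 4.4 Completeness of the Classification

*Proof of Theorem 4.1:* The polynomial cases follow from Theorem 4.3 and Lemma 3.5. By Lemma 3.4 and Theorems 4.6 and 4.8, it remains to show that a class meeting none of $\mathcal F_1,\mathcal F_2,\mathcal F_4$ satisfies the stated condition. Choose $m$ so that $\mathcal K$ contains no member of these families with $m$ or more elements.

Let $\mathcal P\in\mathcal K$ have a priority pair, and let $A$ be a largest antichain. Some $e\notin A$ is comparable with a member of $A$. If $e$ is above a member, then $A\cup\{e\}\in\mathcal F_4$. Otherwise let $A'$ be the nonempty set of members above $e$. Then $A'\cup\{e\}\in\mathcal F_2$, while $A\setminus A'$, together with $e$ and one member of $A'$, is in $\mathcal F_4$. In either case $|A|<2m$. Lemma 2.4 now bounds the slack. □

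*Proof of Theorem 4.2:* The polynomial cases follow from Theorems 4.3–4.5. By Lemma 3.4 and Theorems 4.6 and 4.9, it remains to consider a class meeting none of $\mathcal F_1,\mathcal F_2,\mathcal F_3,\mathcal F_5$. Choose $m$ as before for these families. Let $\mathcal P\in\mathcal K$ have at least two overriding elements.

*Claim: if $\delta$ is overriding and no member of an antichain $A$ is below $\delta$, then $|A|\le5m$.*

Take another overriding element $\delta'$. If it is below $\delta$, then no member of $A$ is below $\delta'$ either, and we exchange the two. So assume that $\delta'$ is not below $\delta$. Choose a non-overriding $\epsilon'$ below $\delta'$. Choose a non-overriding $\epsilon$ below $\delta$, taking $\epsilon=\epsilon'$ if possible.

Delete from $A$ these four elements and all members above any of them. The bound for $\mathcal F_2$ shows that at most $4m$ members are deleted. Consider the remainder together with $\delta,\delta',\epsilon,\epsilon'$. In this order $\delta'$ is overriding and not overridden, and its removal leaves only the pair $(\delta,\epsilon)$. The order is in $\mathcal F_5$, so the remainder has fewer than $m$ members. This proves the claim.

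If $\mathcal P$ has width less than $5m^2+m$, Lemma 2.4 bounds its slack. Otherwise there is no chain of $m$ overriding elements. By the claim, such a chain would lie above $m$ members of a largest antichain, giving a member of $\mathcal F_3$.

The claim also shows that an antichain of overriding elements has at most $5m$ members. So there are at most $5m^2$ overriding elements. The other elements form an antichain, and the claim bounds the gap by $5m^2+5m$. □

## 5. The Lexicographic Logic

### 5.1 Summary

**Theorem 5.1** *Let $\mathcal K$ be hereditary. If the heads of the members of $\mathcal K$ have bounded slack, then $\mathrm{NU}^L(\mathcal K)$ is in P. Otherwise it is co-NP-complete.*

The algorithm enumerates the ways of ordering the head. What follows has at most one overridden link, and the main task is to describe when giving up this link improves an extension.

### 5.2 Tractable Classes

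**Lemma 5.2** *Let $\epsilon$ be a link and $U$ a set of links of a network. Call an extension $E$* improvable *if $\epsilon\in G(E)$ and $(G(E)\setminus\{\epsilon\})\cup\{\delta\}$ is feasible for some $\delta\in U\setminus G(E)$. The property of not being improvable is searchable.*

*Proof:* Let $l$ be the conclusion of $\epsilon$. Call $E$ *exposed* if

1. $\epsilon$ is applied and $l\notin W$,
2. no other applied link has $l$ as its prerequisite or conclusion, and
3. some link that concludes $\bar l$ has its prerequisite in $E\setminus\{l\}$.

Not being exposed is searchable. Under 1 and 2, groundedness shows that the prerequisite of $\epsilon$ is not $l$.

Suppose that $\epsilon\in G(E)$ and that an extension $E'\ne E$ applies $G(E)\setminus\{\epsilon\}$. Then $E\setminus\{l\}\subseteq E'$. Since extensions are incomparable, $l\notin E'$. This gives 1 and 2. The prerequisite of $\epsilon$ is in $E'$, so $\bar l\in E'$. Thus $E\setminus\{l\}$ is a proper part of $E'$, and some member of $G(E')$ is active in it. That link is inactive in $E$, so it concludes $\bar l$. This gives 3. In particular, only exposed extensions are improvable.

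Now let $E$ be exposed and put $Y=(E\setminus\{l\})\cup\{\bar l\}$. By 1–3, $Y$ is grounded. By 2 and the preceding paragraph, the extensions other than $E$ that apply $G(E)\setminus\{\epsilon\}$ are exactly those containing $Y$.

Let $\delta=(a\Rightarrow l')\in U$. We claim that $\delta$ is outside $G(E)$ and is applied in some extension containing $Y$ if and only if

- (α) $a\in E\setminus\{l\}$ and $l'=\bar l$, or
- (β) $\overline{l'}\notin Y$, and there is a possibly empty path from $\bar l$ to $a$ whose conclusions are all undecided in $E$ and different from $\overline{l'}$.

In either case $\delta\notin G(E)$. Under (α), every extension containing $Y$ applies $\delta$. Under (β), adding the path and $l'$ to $Y$ gives a grounded set, and every extension containing this set applies $\delta$.

Conversely, let $\delta\notin G(E)$ be applied in $E'\supseteq Y$. Then $\overline{l'}\notin Y$ and $a\ne l$. If $a\in E$, then $\overline{l'}\in E$. Hence $\overline{l'}=l$, and (α) holds. If $a\notin E$, take a path in $E'$ from $W$ to $a$, and consider its last literal in $Y$. This literal is not in $E\setminus\{l\}$. If it were, the next variable on the path would be decided in $E$, hence decided in $Y$, and hence a member of $Y$. So the literal is $\bar l$, and the rest of the path gives (β). The claim follows.

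The failure of (α) is a basic condition. Let $F_\delta(S)$ say that there is no path from $\bar l$ to $a$ whose conclusions all lie outside $\mathrm{dec}(S)$ and differ from $\overline{l'}$. This test is monotone, because $\mathrm{dec}(S)$ grows with $S$. Condition (β) fails exactly when $F_\delta(S)$ holds or $\overline{l'}\in Y$. This is basic in each of the three possible cases.

- If $l'$ and $l$ have the same variable, the truth of $\overline{l'}\in Y$ does not depend on $E$.
- If $\overline{l'}$ is another variable $v$, we use the monotone test "$F_\delta(S)$ or $v\in S$".
- If $\overline{l'}=\neg v$ for another variable $v$, we use the two clauses "$F_\delta(S)$ or $v\in\mathrm{dec}(S)$" and "$v\in S$ implies $F_\delta(S)$".

An extension is not improvable exactly when it is not exposed or satisfies these basic conditions for all $\delta\in U$. □

**Theorem 5.3** *For fixed $k$ and orders whose heads have slack at most $k$, $\mathrm{NU}^L$ is in P.*

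*Proof:* Enumerate the polynomially many initial segments $Q$ of linear extensions of the head. Since the head is closed upwards, each is an initial segment of a linear extension of the whole order. Keep those for which the remaining links $R$ induce an order with at most one overridden element.

Every linear extension begins with a kept segment. To see this, cut it just before its first link outside the head, or at the end if there is none. No remaining link is above that link, so $R$ has at most one overridden element by the definition of the head.

Fix a kept $Q$. Scan it, accepting each link that is feasible together with those accepted earlier. Let $A$ be the set of accepted links. If $R$ has an overridden element, call it $\epsilon$, and let $U$ be the set of elements of $R$ above it. If it has none, ignore the references to $\epsilon$, $U$ and improvability below. We claim that $E$ is selected by a linear extension beginning with $Q$ if and only if $A\subseteq G(E)$ and $E$ is not improvable.

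Suppose that $E$ is selected by such an order. Induction along $Q$, using (L), gives $G(E)\cap Q=A$. Every $\delta\in U$ precedes $\epsilon$, so (L) also shows that $E$ is not improvable.

Conversely, list
$$Q,\qquad (G(E)\cap R)\setminus\{\epsilon\},\qquad U\setminus G(E),\qquad \epsilon,$$
and then the remaining links. This is a linear extension. We check (L) for $\delta\notin G(E)$. If $\delta\in Q$, then it was rejected in the scan, which gives (L). If $\delta\in U$ and $\epsilon\in G(E)$, then (L) holds because $E$ is not improvable. In all other cases $\delta$ is preceded by the whole of $G(E)$, and only $E$ applies all of $G(E)$.

By Lemma 5.2, preferredness is therefore searchable. □

### 5.3 Intractable Classes

**Theorem 5.4** *If a hereditary class $\mathcal K$ meets $\mathcal F_1$, then $\mathrm{NU}^L(\mathcal K)$ is co-NP-hard.*

*Proof:* Use the network and the priorities for $\mathcal F_1$ from Theorem 4.6. Let $M$ be a model of $C$. Every link outside $G(E_M)$ has its prerequisite or conclusion contradicted by the conclusion of an applied link that precedes it in $\mathcal T_M$. By (L), $\mathcal T_M$ selects $E_M$.

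It remains to show that no preferred extension $E$ contains both $x$ and $x'$. Suppose that one does. Then $x\nrightarrow x'$ is not applied. In every linear extension, the links preceding it belong to groups 1 and 2. Take those that are applied in $E$, and add $x\nrightarrow x'$. Their conclusions are literals of $E$ over unprimed variables and negations of primed variables. Their prerequisites are $r$ and unprimed variables in $E$, which are reached directly from $r$. So the set is feasible, contrary to (L). □

**Theorem 5.5** *If a hereditary class $\mathcal K$ meets $\mathcal F_6$, then $\mathrm{NU}^L(\mathcal K)$ is co-NP-hard. In particular, two priority pairs suffice for hardness.*

*Proof:* Let $W=\{r,r'\}$. Add to $N(C)$ the link $a\to z$ and the links
$$\epsilon_1=(r\to q),\quad \epsilon_2=(q\to z),\quad \delta_1=(r\nrightarrow q),\quad \delta_2=(r'\nrightarrow q).$$
Make $\epsilon_1$ and $\epsilon_2$ the overridden elements. Place $\delta_1$ and $\delta_2$ so that each $\epsilon_i$ is below at least one of them. Every extension decides $q$, so it omits the query $\neg q$ exactly when it contains $q$.

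Let $E$ be preferred with $q\in E$, and hence $z\in E$. Suppose that $E$ contains a leak. The leak followed by $a\to z$ reaches $z$ without $q$. The only link leaving $q$ is $\epsilon_2$, so $E'=(E\setminus\{q\})\cup\{\neg q\}$ is an extension. We have
$$G(E)\setminus G(E')=\{\epsilon_1,\epsilon_2\},\qquad G(E')\setminus G(E)=\{\delta_1,\delta_2\}.$$
In every linear extension the first of these four links is $\delta_1$ or $\delta_2$. So no linear extension selects $E$, a contradiction. By Lemma 4.7(a), $C$ is satisfiable.

Conversely, let $M$ be a model of $C$. Then $E=H_M\cup\{r',q\}$ is an extension. Any extension that applies $G(E)\setminus\{\epsilon_1,\epsilon_2\}$ contains $H_M\cup\{r'\}$. It is therefore $E$ or $H_M\cup\{r',\neg q\}$. The latter set is not grounded, because by Lemma 4.7(b) no path in it leads from $W$ to $a$ or $z$. The links in $G(E)\setminus\{\epsilon_1,\epsilon_2\}$ are not overridden, so some linear extension lists them first. By (L) it selects $E$. □

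### 5.4 Completeness of the Classification

*Proof of Theorem 5.1:* By Lemma 3.4 and Theorems 5.3–5.5, it remains to bound the slack of the heads in a class that meets neither $\mathcal F_1$ nor $\mathcal F_6$. The heads belong to $\mathcal K$, so by Lemma 2.4 it suffices to bound their width. Choose $m$ so that $\mathcal K$ contains no member of $\mathcal F_6$ with $m$ or more elements. Let $\mathcal P\in\mathcal K$.

*Claim: if $Y$ induces an order with at least two overridden elements, and no member of an antichain $A$ is below an element of $Y$, then $|A|<m$.*

Indeed, in the order induced on $Y\cup A$, keep two overridden elements and all non-overridden elements. The result contains $A$ and belongs to $\mathcal F_6$.

Let $A_0$ be an antichain in the head. Given $A_{i-1}$, pick $d_i\in A_{i-1}$. Since $d_i$ is in the head, there is a set $Y$ of at most four elements, none above $d_i$, that induces an order with at least two overridden elements. By the claim, some $e_i\in Y$ is above at least $(|A_{i-1}|-m)/4$ members of $A_{i-1}$. Let $A_i$ be the set of these members.

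If $|A_0|$ exceeds a bound depending only on $m$, we can continue for $t=m(m+3)$ rounds and still have $|A_t|\ge2$. The $d_i$ are distinct. Each $e_i$ is above $d_j$ for $j>i$, and is not above $d_i$. Consequently, for $i<j$, the element $e_j$ is neither equal to $e_i$ nor above it.

The $t$ elements $e_i$ contain an antichain of $m$ elements or a chain of $m+3$ elements. Such an antichain, together with two members of $A_t$, is in $\mathcal F_6$, which is impossible. In the other case, renumber the chain as $e_1,\dots,e_{m+3}$, keeping the order of the indices, and renumber the $d_i$ accordingly. The chain descends. None of its last three elements is above any $d_i$ with $i\le m$, since $e_i$ would then be above $d_i$. These three elements and the antichain $d_1,\dots,d_m$ contradict the claim. □

## 6. The Other Syntactically Restricted Classes

Rintanen (1998a, Table 1) combines fourteen forms of defaults with facts that are Horn clauses, 2-literal clauses or literals. All 42 classes consist of restricted theories. We use two of his findings on literal queries.

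- Apart from the networks, two classes are tractable without priorities: prerequisite-free normal unary defaults with literal facts, and the positive subclass. They are tractable for all priorities in all three logics (his Theorems 4.11 and 5.23). The remaining 39 classes are co-NP-hard without priorities (his Section 4.2.3).
- With total priorities, the lexicographic logic is polynomial for the prerequisite-free normal classes, and for Horn or normal unary defaults with literal facts. It is NP-hard for the other classes (his Table 4).

**Theorem 6.1** *Fix one of the remaining 39 classes and a hereditary class $\mathcal K$ of orders. Consider cautious reasoning with literal queries.*

*(a) In the logic of Baader and Hollunder, the problem is polynomial if $\mathcal K$ has bounded slack, and co-NP-hard otherwise. The same holds in Brewka's logic for the normal classes, and in the lexicographic logic for the classes listed above as polynomial with total priorities.*

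*(b) For the other classes, the lexicographic logic is polynomial if the members of $\mathcal K$ have bounded size, and NP-hard or co-NP-hard otherwise.*

*Proof:* For (b), a bounded number of defaults permits exhaustive search. A hereditary class with members of unbounded size contains all chains or all antichains, and the quoted results apply.

The upper bounds in (a) follow from Theorem 4.3 and, in the lexicographic logic, from enumerating the linear extensions. If the slack is unbounded, then by Lemma 2.4 the class $\mathcal K$ contains all antichains or meets $\mathcal F_1$. The first case is hard by the quoted result.

So let $\mathcal K$ meet $\mathcal F_1$. The classes that allow prerequisites contain the networks, and Theorems 4.6 and 5.4 apply. Each of the other classes contains the theories of one of the following three constructions, and each normal one contains those of the first or the second.

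1. *Positive normal unary defaults with 2-literal Horn facts.* Take the pair ${:}x/x$, ${:}x'/x'$ for each $x$, and then ${:}g_c/g_c$ for $c\in C$. The facts are $\neg x\vee\neg x'$, $\neg g_c\vee f$, and $\neg[\lambda]\vee\neg g_c$ for $\lambda\in c$.
2. *Normal defaults without facts.* For each $x$ take the pair with conclusions $\lambda\wedge\bigwedge_{c\ni\lambda}\neg g_c$, where $\lambda\in\{x,\neg x\}$. Then take those with conclusions $g_c\wedge f$.
3. *Ordered unary defaults without facts,* as in Rintanen's Theorem 4.14. Take the pair ${:}x/x$, ${:}\neg x/\neg x$ for each $x$. Then take all ${:}x'\wedge\neg x/x'$, then ${:}n_c\wedge\neg x/n_c$ for $\neg x\in c$ and ${:}n_c\wedge\neg x'/n_c$ for $x\in c$, and finally all ${:}f\wedge\neg n_c/f$.

An extension that omits $f$ contains every $\neg g_c$ in the first two constructions, and every $n_c$ in the third. In each case this requires that the defaults applied among the pairs choose a consistent set of literals satisfying all clauses. So $C$ is satisfiable.

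Put the pair for $x_i$ at $a_i,b_i$. Put the other defaults at $a_{n+1},a_{n+2},\dots$ in the listed order, and delete the unused elements. Given a model of $C$, let $\mathcal T$ list the positions by increasing index, with the default of the true literal first in each pair. Scan $\mathcal T$, accepting a default if its justification is consistent with the facts and the conclusions accepted earlier.

No accepted justification is refuted later. The accepted defaults therefore generate an extension $E$, and $f\notin E$. Every rejected default is refuted by earlier accepted ones, so (L) holds. If a rejected default is active in a part of $E$, then some earlier accepted conclusion does not follow from that part, and its default is active too. Hence $\mathcal T$ is also a guide for $E$. Thus $E$ is preferred in each logic under consideration. □

## 7. Related Work

The closest work is that of Rintanen (1998a). For networks he proves tractability with total priorities and co-NP-hardness with arbitrary ones. His hard orders have unboundedly many overriding and overridden defaults, and the same construction serves all three logics. We have used his feasibility test and his greedy computation for total orders, and we have adapted his encodings of satisfiability in Theorems 4.6, 5.4 and 6.1. The deletion procedure of Lemma 3.5 extends the idea behind the algorithm of Kautz and Selman (1991) for networks without priorities. Lemma 2.4 is a routine application of Ramsey's theorem.

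Later classifications of default logic restrict other features of unprioritized theories. Beyersdorff et al. (2012) restrict the Boolean connectives, Meier et al. (2011) bound the treewidth, and Fichte et al. (2016) use backdoors. Angiulli et al. (2011) study unary theories with negative prerequisites, for which entailment is co-NP-complete without priorities. For preferred database repairs, Fagin et al. (2015) give dichotomies in terms of the integrity constraints. We know of no earlier classification of these three logics by the priority order, and of no earlier hardness result for networks with a bounded number of priority pairs.

Selman and Levesque (1993) obtained hardness for path-based inheritance from paths that must avoid forbidden pairs of vertices. The links $u_\lambda\to v_{\bar\lambda}$ in $N(C)$ play a similar role. That procedural priorities can depend on the length of a derivation is also known, and is discussed by Rintanen (1998a, Section 5). Theorem 4.8 shows that, in the logic of Baader and Hollunder, this dependence causes intractability with a single priority pair.

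## 8. Conclusions

For normal unary theories with literal facts and queries, we have classified all hereditary classes of priority orders in three prioritized default logics. The logics have the same complexity on these theories with empty, total and arbitrary priorities, but they tolerate different intermediate orders. In the logic of Baader and Hollunder, one priority pair can require a derivation to be long. In Brewka's logic, two pairs can require two derivations to be disjoint. In the lexicographic logic, two pairs can require every derivation of one variable to pass through another.

The classifications allow cyclic networks, as the definition of normal unary theories does, and several of our reductions use cycles. We have not determined the boundaries for acyclic networks.

## References

Angiulli, F., Ben-Eliyahu-Zohary, R., & Palopoli, L. (2011). Outlier detection in default logics: the tractability/intractability frontier. arXiv:1109.4623.

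Baader, F., & Hollunder, B. (1995). Priorities on defaults with prerequisites, and their application in treating specificity in terminological default logic. *Journal of Automated Reasoning, 15*, 41–68.

Beyersdorff, O., Meier, A., Thomas, M., & Vollmer, H. (2012). The complexity of reasoning for fragments of default logic. *Journal of Logic and Computation, 22*, 587–604.

Brewka, G. (1994). Adding priorities and specificity to default logic. In *Logics in Artificial Intelligence (JELIA '94)*, pp. 247–260.

Fagin, R., Kimelfeld, B., & Kolaitis, P. G. (2015). Dichotomies in the complexity of preferred repairs. In *Proceedings of PODS 2015*.

Fichte, J. K., Meier, A., & Schindler, I. (2016). Strong backdoors for default logic. arXiv:1602.06052.

Fortune, S., Hopcroft, J., & Wyllie, J. (1980). The directed subgraph homeomorphism problem. *Theoretical Computer Science, 10*, 111–121.

Kautz, H. A., & Selman, B. (1991). Hard problems for simple default logics. *Artificial Intelligence, 49*, 243–279.

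Meier, A., Schmidt, J., Thomas, M., & Vollmer, H. (2011). On the parameterized complexity of default logic and autoepistemic logic. arXiv:1110.0623.

Reiter, R. (1980). A logic for default reasoning. *Artificial Intelligence, 13*, 81–132.

Rintanen, J. (1998a). Complexity of prioritized default logics. *Journal of Artificial Intelligence Research, 9*, 423–461. arXiv:1105.5453.

Rintanen, J. (1998b). Lexicographic priorities in default logic. *Artificial Intelligence, 106*, 221–265.

Selman, B., & Levesque, H. J. (1993). The complexity of path-based defeasible inheritance. *Artificial Intelligence, 62*, 303–339.
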